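# Global Derivative-Free Optimization on an Unknown Manifold: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimization of a black box $f=g\circ r$ on a ball in $\mathbb R^d$. The encoder $r$ is an unknown $C^s$ map into $\mathbb R^n$ ($s,n\ge2$) whose Jacobian has uniformly full rank. It belongs to no given parametric family. The link $g$ is $C^\beta$ ($\beta>1$) and need not be convex. The goal is to match the minimum of $g$ on a latent ball around the starting point.

We show that the dependence on $d$ changes abruptly at $\beta=s$. If $\beta<s$, every link in an open, dense and prevalent set can be optimized through every such encoder with $\mathcal O(d+\epsilon^{-n/\beta})$ evaluations. Under Gaussian noise the first term becomes $d^2$. The constants depend on the link and are exponential in $n$. Both powers of $d$ are optimal, already for linear encoders. If $\beta\ge s$, every link in some open set needs $e^{\Omega(d)}$ evaluations on its worst encoder.

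For links drawn from a known Matérn prior of smoothness $1<\nu<s$, we also recover the encoder. It can be evaluated and inverted, up to one orthogonal map, in time polynomial in $d$, $n$ and the inverse accuracy.

## 1 Introduction

Many design and control problems give access to an objective only through its values. Finding the global minimum of a $C^\beta$ function of $d$ variables then takes on the order of $\epsilon^{-d/\beta}$ evaluations (Novak, 1988). High-dimensional derivative-free optimization (DFO) must therefore rely on structure.

A natural candidate is a small number of nonlinear latent features, so that $f(x)=g(r(x))$ with $r(x)\in\mathbb R^n$ and $n\ll d$. Sener & Koltun (2020) proposed to learn $r$ during random search and to draw search directions from its Jacobian. Their analysis concerns stationary points, for which the cost is polynomial in $d$ with or without structure. For global optimization, the hypothesis could save an exponential factor. This leads to our question. *Can an unknown nonlinear manifold remove the curse of dimensionality from global optimization?*

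For linear $r$, the relevant subspace can be learned or replaced by a random one (Djolonga et al., 2013; Wang et al., 2016). For nonlinear $r$, the guarantees we know of stop at local optima (Dong et al., 2021), assume that the learned representation reaches the optimum (Grosnit et al., 2021), or retain a representation error that need not vanish (Long et al., 2025).

We answer the question for encoders with a uniformly full-rank Jacobian, on a bounded search domain, when the optimum lies in a given latent ball. The answer depends on whether the encoder is smoother than the link.

- **A threshold (Theorem 1).** If the encoder is smoother, a generic link can be optimized at an additive cost of $\mathcal O(d)$ exact or $\mathcal O(d^2)$ noisy evaluations. The cost in $\epsilon$ is that of an $n$-dimensional problem. If the encoder is not smoother, an open set of links needs exponentially many evaluations in the worst case over encoders.
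- **Recovery of the encoder (Theorem 2).** Under a known Matérn prior that is rougher than the encoder, a polynomial-time procedure converts between inputs and latent coordinates. This covers the common Matérn-5/2 prior with $C^3$ encoders.
- **Optimality (Theorem 3).** The orders $d$ and $d^2$ are necessary even for linear encoders. Random linear embeddings, and subspaces learned from offline data, fail on curved encoders.

The mechanism is a filter. The gradient of $f$ varies both because the link varies and because the manifold bends. High-order differences along a short line suppress the smoother of these two effects. When the link is the rougher one, what remains spans the tangent space.

## 2 Preliminaries

Write $\mathbb B^d$ and $\mathbb S^{d-1}$ for the closed unit ball and the unit sphere, and $\sigma_n(\cdot)$ for the $n$-th largest singular value. All norms of vectors and multilinear maps are Euclidean or operator norms. Let $t=k+\theta$, with $k$ an integer and $\theta\in(0,1]$. Then $\|u\|_{C^t}$ is the largest of $\sup\|D^ju\|$ for $j\le k$ and the $\theta$-Hölder constant of $D^ku$. In particular, $C^2$ means a Lipschitz gradient. We write $\Delta_au(z)=u(z+a)-u(z)$, and $\Delta_a^m$ for the $m$-th iterate.

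The search domain is $\mathcal X=4\mathbb B^d$. An evaluation at $x\in\mathcal X$ returns $F(x)$. This is either $f(x)$, or $f(x)$ plus independent standard Gaussian noise. For $\epsilon\in(0,1/2]$, set
$$
(p,\;N_\beta(\epsilon))=\begin{cases}(1,\;\epsilon^{-n/\beta})&\text{for exact values,}\\ (2,\;\epsilon^{-2-n/\beta}\log(1/\epsilon))&\text{for noisy values.}\end{cases}
$$

We estimate gradients by finite differences, or by the random search estimator of Flaxman et al. (2005). The following standard bound is proved in Appendix A.1.

**Proposition 1.** *Let $\beta>1$, $\|f\|_{C^\beta}\le L$ and $\|x\|\le7/2$. Then $\nabla f(x)$ can be estimated within $\tau$ from $d+1$ exact evaluations. With probability $1-\delta$, it can be estimated within $\tau$ from $d^2\,\mathrm{poly}(L,1/\tau)\log(2/\delta)$ noisy evaluations.*

## 3 Learning the Manifold from the Roughness of the Objective

Fix $n\ge2$, $s\ge2$, $\beta>1$ and $K\ge3$. We consider objectives $f=g\circ r$ with the following properties.

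- **Encoder:** $r:\mathcal X\to\mathbb R^n$ has $r(0)=0$, and its Jacobian $J(x)\in\mathbb R^{n\times d}$ satisfies $\|J\|_{C^{s-1}}\le K$.
- **Full rank:** $\sigma_n(J(x))\ge1$ for all $x\in\mathcal X$.
- **Link:** $g\in C^\beta(\mathcal Z)$, where $\mathcal Z=5K\,\mathbb B^n$ contains $r(\mathcal X)$.

Let $\mathcal R_d$ be the set of all such encoders. Some rank condition is needed, since otherwise $f$ could serve as its own latent feature. We call the row space of $J(x)$ the tangent space at $x$.

Put $g^\star=\min_{\|z\|\le1}g(z)$. An algorithm *solves* $g$ to accuracy $\epsilon$ in dimension $d$ if, for every $r\in\mathcal R_d$, it returns $\hat x\in\mathcal X$ with
$$f(\hat x)\le g^\star+\epsilon$$
with probability at least $2/3$. The value $g^\star$ is the global minimum of $f$ whenever some minimizer has latent norm at most one. An unconstrained problem with a known bound on the distance to a minimizer can be rescaled to this form.

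We first suppose that tangent spaces are supplied, and then show how to learn them.

### 3.1 Warm-up: Global Search with Known Tangent Spaces

Let $\rho=1/(8K)$. We use four terms.

- A *hint* at $x$ is a unit vector $v$ with $\|J(x)v\|\ge1/2$.
- A *frame* at $x$ is a matrix $V\in\mathbb R^{d\times n}$ with orthonormal columns and $\sigma_n(J(x)V)\ge3/4$.
- The *disc* of this frame is the flat set $x+2\rho V\mathbb B^n$.
- An *atlas* is a family of discs in $3\mathbb B^d$ whose images under $r$ cover $\mathbb B^n$.

An atlas reduces the problem to $n$-dimensional ones. Algorithm 1 builds an atlas without knowing any latent coordinates.

> **Algorithm 1: Atlas Search**
> 1. Start a tree at $x=0$, with a hint at that point.
> 2. At each node $x$ with hint $v$, compute $V=\mathrm{Frame}(x,v)$ and record its disc.
> 3. If the node has depth less than $\lfloor4/(3\rho)\rfloor$, create the children $x+Vy$, for $y$ in a $\rho/(4K)$-net of $2\rho\mathbb B^n$. Give each child the hint $Ve_1$.
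> 4. Minimize $f$ over the recorded discs by piecewise polynomial interpolation.

**Proposition 2.** *Let $\beta\le s$. Suppose that a hint at $0$ is given, and that $\mathrm{Frame}(x,v)$ returns a frame whenever $\|x\|\le3$ and $v$ is a hint at $x$. Then Steps 1–3 produce an atlas of at most $2(17K)^{11Kn}$ discs.*

*On any atlas, Step 4 attains accuracy $\epsilon$ with probability at least $5/6$, using $CN_\beta(\epsilon)$ evaluations. The constant depends only on the number of discs and on $n,K,s,\beta,\|g\|_{C^\beta}$.*

The proof is in Appendix A.2.

### 3.2 Joint Search and Tangent Estimation

Suppose that $\beta<s$, and set
$$m=\lceil s\rceil,\qquad\gamma=\min\{1,\ \beta-1,\ s-\beta\}.$$
Algorithm 2 has a spacing $h$ and a length $M$. We always require $\bar h:=(M+m)h\le1/2$.

> **Algorithm 2: Frame$(x,v)$**
> 1. Estimate $\nabla f(x+jhv)$ for $0\le j<M+m$.
> 2. Let $\hat D\in\mathbb R^{d\times M}$ collect the $m$-th differences of this sequence.
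> 3. Return the top $n$ left singular vectors of $\hat D$.

The latent counterpart of $\hat D$ is
$$A_g(z,a)=\big[\Delta_a^m\nabla g(z+ja)\big]_{j=0}^{M-1}\in\mathbb R^{n\times M}.$$
The key estimate says that the filter treats a curved encoder almost as a linear one.

**Lemma 1.** *There is a number $\kappa\le C_sK^{C_s}$, with $C_s$ depending only on $s$, such that the following holds. Let $r\in\mathcal R_d$, $\|x\|\le3$ and $\|v\|=1$. Put $z=r(x)$ and $a=hJ(x)v$. Then, for $0\le j<M$,*
$$\big\|\Delta_{hv}^m\nabla f(x+jhv)-J(x)^\top\Delta_a^m\nabla g(z+ja)\big\|\le\kappa\|g\|_{C^\beta}\,\bar h^{\,\beta-1+\gamma}.$$

For a typical $C^\beta$ link, $A_g$ has size about $h^{\beta-1}$ in all $n$ directions, which dominates this error. To make "typical" precise, call a Borel subset of a Banach space *prevalent* if there is a tight random element $\xi$ such that, for every $g_0$, the sum $g_0+\xi$ lies in the subset almost surely. This is the usual infinite-dimensional meaning of "almost every" (Hunt et al., 1992).

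**Theorem 1.** *Fix $n\ge2$, $s\ge2$, $\beta>1$ and $K\ge3$.*

*(a) If $\beta<s$, there is an open, dense and prevalent set $\mathcal G\subset C^\beta(\mathcal Z)$ with the following property. For each $g\in\mathcal G$, each $d\ge n$ and each $\epsilon\le1/2$, Algorithms 1 and 2 solve $g$ with at most*
$$C\big(d^{\,p}+N_\beta(\epsilon)\big)$$
*evaluations. The constant depends on $g,n,K,s,\beta$ only. The algorithms need three numbers about $g$: an upper bound on $\|g\|_{C^\beta}$, a positive lower bound on $\|\nabla g(0)\|$, and a suitable spacing $h$.*

*(b) If $\beta\ge s$, there is a nonempty open subset of $C^\beta(\mathcal Z)$ in which every link needs at least $\frac23e^{(d-n)/328}-1$ evaluations to be solved to accuracy $1/2$. This holds even if the values are exact and the algorithm knows $g$.*

*Proof sketch.* For (a), we add a Matérn field of smoothness slightly above $\beta$ to an arbitrary link. A small-ball estimate then bounds $\sigma_n(A_g(z,a))$ from below. The union bound runs over latent parameters only. The conclusion therefore holds for all dimensions, encoders and adaptively chosen queries at once. Lemma 1 turns it into a frame, and Proposition 2 applies.

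For (b), we take a slope with a well beside it. A link that is as smooth as the encoder has level sets that the encoder can follow. Motion along a hidden direction then changes the latent point but leaves $f$ unchanged until the well is reached. Appendices A.3–A.5 give the details. ∎

### 3.3 Recovering the Encoder under a Matérn Prior

Let $\omega\in\mathbb R^n$ have density proportional to $(\ell^{-2}+\|\omega\|^2)^{-\nu-n/2}$. The *Matérn field* $\xi$ with parameters $(\nu,\sigma,\ell)$ is the centered Gaussian field with covariance $\sigma^2\,\mathbb E\,e^{i\omega^\top(z-z')}$.

For such a link, $\hat D\hat D^\top$ reveals the whole metric $J^\top J$. The metric in turn determines latent coordinates.

**Theorem 2.** *Let $1<\beta<\nu<s$ and $\eta,\delta\in(0,1/2)$. Let $g=g_0+\xi$, where $\|g_0\|_{C^s}\le B_0$ and $\xi$ is a Matérn field. The algorithm knows these parameters but not $g_0$ or $\xi$. Let $\mathsf P$ denote a polynomial in $n,K,B_0,\sigma^{\pm1},\ell^{\pm1},1/\eta,1/\delta$ that depends only on $\beta,\nu,s$.*

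*With probability at least $1-\delta$ over $\xi$, the following holds for all $d\ge n$ and all $r\in\mathcal R_d$ simultaneously.*

*(a) An initialization step fixes an orthogonal $n\times n$ matrix $Q$. After that, two routines are available.*

- *Decoding: given $z\in\mathbb B^n$, return $x\in2\mathbb B^d$ with $\|r(x)-Qz\|\le\eta$, together with a frame at $x$.*
- *Encoding: given $x\in2\mathbb B^d$, return $z$ with $\|r(x)-Qz\|\le\eta$.*

*The initialization and each call use $\mathsf Pd^{\,p}$ evaluations and $\mathsf P\,\mathrm{poly}(d)$ arithmetic operations. Under noise, each fails with probability at most $\delta'$, at the price of a factor $\log(2/\delta')$.*

*(b) With $\eta=1/(16K)$, the link is solved to any accuracy $\epsilon\le1/2$ using*
$$(33K)^n\,\mathsf P\,d^{\,p}+CN_\beta(\epsilon)$$
*evaluations, where $C$ does not depend on $d$, $\epsilon$ or $r$.*

*Proof sketch.* The covariance of the filtered gradients is an explicit invertible function of $J^\top J$. Integrating the metric along a segment of length $\lambda$ gives the squared latent distance between its endpoints with error $\mathcal O(\lambda^4)$. Polarization then gives the change of basis between neighboring coordinate systems with error $\mathcal O(\lambda^2)$. Over $1/\lambda$ steps, these errors add up to $\mathcal O(\lambda)$. See Appendix A.6. ∎

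No quantity in part (a) is exponential in either dimension. The condition $\nu<s$ cannot be relaxed to any $\nu>s$. In that case the centered field lies in the hard set of Theorem 1(b) with a positive probability that does not depend on $d$ (Appendix A.5).

### 3.4 Optimality and the Need to Learn Online

**Theorem 3.** *Let $g\in C^\beta(\mathcal Z)$. Suppose that there are a unit vector $w$ and numbers $a,\epsilon>0$ such that $g(z)\le g^\star+\epsilon$ implies $w^\top z\ge a$. Then there is $c>0$ such that the following holds for all large $d$, even if $g$ is known.*

*(a) Solving $g$ to accuracy $\epsilon$ needs at least $cd^{\,p}$ evaluations, already for linear encoders.*

*(b) Let $K\ge K_0(s,a)$. Consider a method that makes at most $e^{cd}$ nonadaptive evaluations and then selects a linear subspace of dimension at most $cd$. For some $r\in\mathcal R_d$, with probability at least $0.9$, that subspace contains no $x\in\mathcal X$ with $f(x)\le g^\star+\epsilon$.*

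The hypothesis holds for small $\epsilon$ whenever $g$ has a unique minimizer $z^\star$ and $0<\|z^\star\|\le1$. For such links in $\mathcal G$, the complexity at fixed small accuracy is therefore $\Theta(d)$ with exact values and $\Theta(d^2)$ with noise. In its dependence on $d$, an arbitrary curved encoder costs no more than a linear one. The proof is in Appendix A.7.

## 4 Implementation Details and Limitations

**Computation.** The learning routines use finite differences and linear algebra. They fit no model and call no optimization oracle. With exact values, the difference step in Proposition 1 is inverse polynomial in $d$.

**Constants.** The tree in Algorithm 1 has $K^{\mathcal O(Kn)}$ nodes. The degree of $\mathsf P$ grows as $\nu$ approaches $1$ or $s$. We report no experiments and make no claim of practical efficiency.

**Regularity.** The results cover networks of any depth with smooth activations, provided that they satisfy the norm and rank bounds. They do not cover ReLU encoders or nondifferentiable links.

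**Scope of the exponential bound.** Theorem 1(b) uses the bounded search domain, and its encoder depends on the link. It does not say that every smooth link is hard. We leave open the case of a very smooth random link drawn independently of the encoder.

## 5 Related Work

**Guided random search.** The model and the idea of searching in learned tangent spaces come from Sener & Koltun (2020). Choromanski et al. (2019) adapt a linear search subspace online. Dong et al. (2021) find local optima with an online model learner. They also show that global optimization is exponentially hard for simple network classes.

**Linear embeddings.** Wang et al. (2016) and Cartis & Otemissov (2020) optimize in random subspaces. Fornasier et al. (2012), Djolonga et al. (2013) and Cartis et al. (2024) learn a fixed subspace from derivative information. Algorithm 2 follows this spectral approach. Its new ingredient is the filter, which separates the link from the curvature of the encoder.

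**Nonlinear embeddings.** Calandra et al. (2016) and Moriconi et al. (2020) compose a Gaussian process with a learned feature map. The guarantees of Grosnit et al. (2021) and Long et al. (2025) are conditional on the quality of the representation. Under its assumptions, Theorem 2 constructs a representation of any required accuracy from function values.

**Deformed random fields.** The closest precedent for Theorem 2 is the recovery of a planar deformation from one realization of a random field (Guyon & Perrin, 2000; Anderes & Stein, 2008; Anderes & Chatterjee, 2009). We take from this work the idea that local quadratic variations reveal a metric. Higher-order increments are standard in that setting (Istas & Lang, 1997). Singer & Coifman (2008) also obtain latent distances from local covariances. Anderes & Chatterjee prove consistency for planar diffeomorphisms observed on a dense grid. Our maps reduce dimension and may depend on the field, and our cost is polynomial in both dimensions.

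**Proof techniques.** Our roughness condition resembles the self-similarity assumption of Giné & Nickl (2010). Its prevalence is in the spirit of Hunt (1994). Hidden directions are a classical source of lower bounds (Nemirovski & Yudin, 1983; Nemirovski, 1994). Bounding mutual information by Fisher information follows Aras et al. (2019). Xia & Yuan (2026) use the spherical form of that argument for zeroth-order lower bounds.

## 6 Conclusion

For full-rank encoders on a bounded domain, the value of the manifold hypothesis for global DFO is governed by relative smoothness. When the encoder is smoother than the link, a generic objective reveals its own tangent spaces, and the ambient dimension costs what it does in the linear case. Otherwise, two latent dimensions already allow exponential hardness on an open set of links.

## A Proofs

The Jacobian of every encoder is bounded by $K$ and is $K$-Lipschitz. The chain and product rules in operator norm have no dimensional constants. In particular, $\|f\|_{C^\beta}\le C_sK^{C_s}\|g\|_{C^\beta}$ when $\beta\le s$. Other standard facts are listed in Appendix A.8.

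### A.1 Gradient Estimator

*Proof of Proposition 1.* Put $\theta=\min\{1,\beta-1\}$. Coordinate forward differences with step $t\le1/2$ have error at most $\sqrt d\,Lt^\theta$. This settles the exact case.

Under noise, draw $u$ uniformly from $\mathbb S^{d-1}$ and form
$$\frac d{2t}\big(F(x+tu)-F(x-tu)\big)u .$$
Its mean is the average of $\nabla f$ over $x+t\mathbb B^d$ (Flaxman et al., 2005). Its second moment is at most $d^2(L^2+t^{-2})$.

Choose $t=\min\{1/2,(\tau/6L)^{1/\theta}\}$. By Chebyshev's inequality, an average of $\mathcal O(d^2(L^2+t^{-2})/\tau^2)$ copies is within $\tau/3$ of $\nabla f(x)$ with probability $0.9$. Form $\mathcal O(\log(2/\delta))$ such averages, and return one that is within $2\tau/3$ of more than half of them. With probability $1-\delta$, more than half are accurate, and the output is then within $\tau$. ∎

Each estimate uses fresh noise, so union bounds apply to adaptively chosen points.

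**The first hint.** The vector $\nabla f(0)=J(0)^\top\nabla g(0)$ lies in the tangent space and has norm at least $\|\nabla g(0)\|$. Suppose this norm is positive. Estimate $\nabla f(0)$ within $\|\nabla g(0)\|/(4K)$ and normalize. The result is within $1/(2K)$ of a unit tangent vector, so it is a hint at $0$.

### A.2 Proof of Proposition 2

**Lemma 2.** *Let $V$ be a frame at $x$, with $\|x\|\le3$. The image of its disc contains $r(x)+\rho\mathbb B^n$. Moreover, $Ve_1$ is a hint at every point within $2\rho$ of $x$.*

*Proof.* Within distance $2\rho$, the Jacobian changes by at most $1/4$. This gives the second claim. For the first, let $\|z-r(x)\|\le\rho$ and consider
$$y\mapsto y-(J(x)V)^{-1}\big(r(x+Vy)-z\big)$$
on $2\rho\mathbb B^n$. This map is $\frac13$-Lipschitz and sends $0$ to a point of norm at most $4\rho/3$. It therefore maps the ball into itself. Its fixed point satisfies $r(x+Vy)=z$. ∎

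**The atlas.** Every node has at most $(1+16K)^n$ children, and the depth is at most $11K$. This gives the count. All nodes have norm at most $8/3$, so all discs lie in $3\mathbb B^d$. All hints are valid by Lemma 2.

Fix $z\in\mathbb B^n$ and a node $x$ with $\|r(x)-z\|>\rho$. By Lemma 2, some point of its disc maps to the point at distance $\rho$ from $r(x)$ in the direction of $z$. The nearest child maps to within $\rho/4$ of that point. The distance to $z$ thus falls by at least $3\rho/4$ per level. It starts at no more than $1$, so some node in the tree has $\|r(x)-z\|\le\rho$. The disc of that node covers $z$.

**Step 4.** Cover each disc, inside its plane, by $C\epsilon^{-n/\beta}$ cubes that meet the disc and have diameter at most $\min\{1,c\epsilon^{1/\beta}\}$. These cubes lie in $\mathcal X$. On each cube, use tensor-product Lagrange interpolation of degree $\lceil\beta\rceil-1$.

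This operator reproduces Taylor polynomials of that degree, and its norm depends only on $n$ and $\beta$. Its uniform error is therefore at most $\epsilon/6$ for small $c$. Under noise, average $C\epsilon^{-2}\log(1/\epsilon)$ evaluations at each interpolation point. With probability $5/6$, this adds at most $\epsilon/6$ to the error on all cubes. Any point that minimizes the interpolants within $\epsilon/3$ has $f\le g^\star+\epsilon$. ∎

### A.3 Proof of Lemma 1

Put $B=\|g\|_{C^\beta}$. Here $\lesssim$ hides a factor $C_sK^{C_s}$. For $0\le t\le\bar h$, define
$$J_t=J(x+tv),\qquad z_t=r(x+tv),\qquad\bar z_t=z+tJ_0v .$$
Both $z_t$ and $\bar z_t$ are within $K\bar h$ of $z$. Also $\|z_t-\bar z_t\|\le K\bar h^2$ and $\|J_t-J_0\|\le K\bar h$.

Write $\nabla g=T+R$, where $T$ is the Taylor polynomial of $\nabla g$ at $z$ of degree $\lceil\beta\rceil-2$. The quantity to be bounded is an $m$-th difference in $t$ of
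$$J_t^\top T(z_t)\;-\;J_0^\top T(\bar z_t)\;+\;(J_t-J_0)^\top R(z_t)\;+\;J_0^\top\big(R(z_t)-R(\bar z_t)\big).$$
Such a difference annihilates polynomials of degree below $m$, and it is at most $2^m$ times the supremum norm. We treat the four terms in order.

1. The first term has $C^{s-1}$ norm $\lesssim B$ as a function of $t$. It differs from its Taylor polynomial, of degree below $m$, by $\lesssim B\bar h^{s-1}$.
2. The second term is a polynomial of degree below $m$.
3. Since $\|R(y)\|\le B\|y-z\|^{\beta-1}$, the third term is $\lesssim B\bar h^\beta$.
4. If $\beta>2$, then $\|DR(y)\|\le B\|y-z\|^{\beta-2}$, and the fourth term is $\lesssim B\bar h^\beta$. If $\beta\le2$, then $R$ is $(\beta-1)$-Hölder, and the term is $\lesssim B\bar h^{2\beta-2}$.

The smallest of $s-1$, $\beta$ and $2\beta-2$ equals $\beta-1+\gamma$. ∎

### A.4 Preliminary Results on Matérn Fields

Let $\nu>1$. Integrating out one coordinate of $\omega$ raises the exponent of its density by $1/2$. For a unit vector $e$, the variable $e^\top\omega$ therefore has density
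$$c_\nu\,\ell^{-2\nu}(\ell^{-2}+y^2)^{-\nu-1/2},$$
where $c_\nu$ does not depend on $n$. Given $e^\top\omega=y$, an orthogonal coordinate $y'$ has density proportional to $(\ell^{-2}+y^2+y'^2)^{-\nu-1}$. It is centered and has variance $(\ell^{-2}+y^2)/(2\nu-1)$.

For $\nu<m$, define
$$c_*=\frac{\sigma^2c_\nu\ell^{-2\nu}}{2\nu-1}\int_{\mathbb R}|e^{i\vartheta}-1|^{2m}|\vartheta|^{1-2\nu}d\vartheta,\qquad\Gamma(a)=\|a\|^{2\nu-2}\Big(I+(2\nu-2)\frac{aa^\top}{\|a\|^2}\Big).$$

**Lemma 3.** *Let $1<\nu<m$, $a\ne0$, $\|w\|=1$ and $Y=A_\xi(z,a)^\top w\in\mathbb R^M$. With $C=C(\nu,m)$ and $c_M=c(\nu,m,M)>0$:*

1. *$|\mathbb EY_j^2-c_*w^\top\Gamma(a)w|\le Cc_*\ell^{-2}\|a\|^{2\nu}$;*
2. *$\operatorname{Cov}Y\preceq Cc_*\|a\|^{2\nu-2}I$;*
3. *$\operatorname{Cov}Y\succeq c_Mc_*\|a\|^{2\nu-2}I$ if $\|a\|\le\ell$.*

*Proof.* Put $\chi=(w^\top a)^2/\|a\|^2$ and $\mu=\|a\|^2/\ell^2$. Use the spectral representation and condition on $\vartheta=a^\top\omega$. For $b\in\mathbb R^M$, this gives
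$$\mathbb E(b^\top Y)^2=\sigma^2c_\nu\ell^{-2\nu}\|a\|^{2\nu-2}\int_{\mathbb R}\Big|\sum_jb_je^{ij\vartheta}\Big|^2\varphi_\mu(\vartheta)\,d\vartheta,$$
where
$$\varphi_\mu(\vartheta)=|e^{i\vartheta}-1|^{2m}\;\frac{\chi\vartheta^2+(1-\chi)(\mu+\vartheta^2)/(2\nu-1)}{(\mu+\vartheta^2)^{\nu+1/2}} .$$

For a coordinate vector $b$, replacing $\varphi_\mu$ by $\varphi_0$ yields exactly $c_*w^\top\Gamma(a)w$. Moreover, $|\partial_\mu\varphi_\mu|\le C|e^{i\vartheta}-1|^{2m}|\vartheta|^{-1-2\nu}$, which is integrable because $m>\nu$. This proves the first claim.

Next, $\varphi_\mu\le|e^{i\vartheta}-1|^{2m}|\vartheta|^{1-2\nu}$. The $2\pi$-periodization of this function is bounded because $1<\nu<m$. Parseval's identity gives the second claim.

Finally, for $\mu\le1$, the function $\varphi_\mu$ is bounded below on $[1,2]$ by a positive constant. The form $\int_1^2|\sum_jb_je^{ij\vartheta}|^2d\vartheta$ is positive definite in $b$. This gives the third claim. ∎

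**Lemma 4.** *If $1<\beta<\nu$, then $\mathbb E\|\xi\|_{C^\beta(\mathcal Z)}\le\mathrm{poly}(n,K,\sigma,1/\ell)$, and the law of $\xi$ is tight in $C^\beta(\mathcal Z)$.*

*Proof.* After increasing $\beta$, we may write $\beta=k+\theta$ and choose $\theta'$ with $0<\theta<\theta'<\min\{1,\nu-k\}$. Let $X$ be a partial derivative of $\xi$ of order $j\le k$. Hölder's inequality and isotropy give
$$\mathbb EX(z)^2\le\sigma^2\mathbb E|\omega_1|^{2j},\qquad\mathbb E(X(z)-X(z'))^2\le4\sigma^2\,\mathbb E|\omega_1|^{2j+2\theta'}\,\|z-z'\|^{2\theta'} .$$
These moments are finite and do not depend on $n$. For $t\le10K$, Dudley's entropy bound yields
$$\mathbb E\sup_{\|z-z'\|\le t}|X(z)-X(z')|\le\mathrm{poly}(\sigma,1/\ell)\;t^{\theta'}\sqrt{n\log(30K/t)} .$$
Multiplying by $t^{-\theta}$ and summing over dyadic scales bounds the expected Hölder constant of $X$. There are at most $(k+1)n^k$ such derivatives, which proves the norm bound. Tightness follows by applying the bound with a slightly larger exponent and using the Arzelà–Ascoli theorem. ∎

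### A.5 Proof of Theorem 1

#### A.5.1 The upper bound

Set $M=\lceil13n\beta/\gamma^2\rceil$ and $\alpha=\beta-1+\gamma/2$. Let
$$\Omega_h=\{(z,a):\|z\|\le4K,\ h/2\le\|a\|\le Kh\}.$$
Define $\mathcal G$ as the set of links with $\nabla g(0)\ne0$ for which some $h$ with $\bar h\le1/2$ satisfies
$$\min_{(z,a)\in\Omega_h}\sigma_n(A_g(z,a))\;>\;h^\alpha\;>\;20\sqrt M\,\kappa\|g\|_{C^\beta}\,\bar h^{\,\beta-1+\gamma}.\tag{1}$$
For fixed $h$, all terms are continuous in $g$. Hence $\mathcal G$ is open.

**Algorithm 2 returns a frame.** Let $g\in\mathcal G$, and let $v$ be a hint at $x$ with $\|x\|\le3$. Write $J=J(x)$. Then $(z,a)=(r(x),hJv)$ lies in $\Omega_h$. Estimate each gradient within $2^{-m}h^\alpha/(20\sqrt M)$. By Lemma 1 and (1),
$$\hat D=J^\top A_g(z,a)+W,\qquad\|W\|\le h^\alpha/10,\qquad\sigma_n(\hat D)\ge0.9\,h^\alpha .$$

Let $V\Sigma U^\top$ be the rank-$n$ truncated singular value decomposition of $\hat D$, so that $V=\hat DU\Sigma^{-1}$. Let $\Pi$ project onto the tangent space. Then
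$$\|(I-\Pi)V\|=\|(I-\Pi)WU\Sigma^{-1}\|\le1/9 .$$
For every unit vector $y$, it follows that $\|JVy\|\ge\|\Pi Vy\|\ge8/9$. Thus $V$ is a frame.

Neither the number of gradient estimates nor their accuracy depends on $d$ or $\epsilon$. By Proposition 1, they all succeed with probability $5/6$, at total cost $Cd^{\,p}$. Proposition 2 now gives the stated complexity.

**The set $\mathcal G$ is prevalent.** Fix $g_0\in C^\beta(\mathcal Z)$. Let $g=g_0+\xi$, where $\xi$ is Matérn with $\nu=\beta+\gamma/4$. Almost surely, $g\in C^\beta$ and $\nabla g(0)\ne0$. The right inequality in (1) holds for all small $h$.

For the left inequality, fix $(z,a,w)\in\Omega_h\times\mathbb S^{n-1}$ with $h$ small. By Lemma 3(3), the density of $A_g(z,a)^\top w$ is at most $Ch^{-(\nu-1)M}$. Therefore
$$\Pr\big(\|A_g(z,a)^\top w\|\le2h^\alpha\big)\le Ch^{\gamma M/4}.$$

Take an $h^{\beta/\gamma}$-net of $\Omega_h\times\mathbb S^{n-1}$ with at most $Ch^{-3n\beta/\gamma}$ points. Since $\gamma M/4>3n\beta/\gamma$, the union bounds are summable over $h=2^{-k}$. By the Borel–Cantelli lemma, almost surely $\|A_g^\top w\|>2h^\alpha$ on the net for all large $k$.

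The gradient of $g$ is $\gamma$-Hölder. Passing to the nearest net point thus changes $A_g^\top w$ by at most $C\|g\|_{C^\beta}h^\beta=o(h^\alpha)$. Hence (1) holds for all small dyadic $h$, and $g\in\mathcal G$ almost surely.

This proves prevalence. The amplitude $\sigma$ can be arbitrarily small, so $\mathcal G$ is also dense. ∎

#### A.5.2 The lower bound

Let $b:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ at $\frac34e_n$, and supported within distance $1/8$ of that point. Consider the links
$$g(z)=\frac{z_1}{20K}-b(z)+\psi(z),\qquad\|\psi\|_{C^s}<\eta_0,$$
where $\eta_0\le1/10$ is a small constant depending on $s$ and $K$. Since $\beta\ge s$, those in $C^\beta(\mathcal Z)$ form a nonempty open set. Each has $g^\star\le-0.9$, while $g\ge-0.35$ wherever $b=0$.

**Straightening the level sets.** Define $\Xi(z)=z+20K(\psi(z)-\psi(0))e_1$. Then
$$g(z)=\frac{\Xi_1(z)}{20K}+\psi(0)-b(z).$$
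For small $\eta_0$, the contraction principle gives an inverse $\Theta:8\mathbb B^n\to9\mathbb B^n$ of $\Xi$. It fixes $0$ and changes only the first coordinate. Differentiating $D\Theta=(D\Xi\circ\Theta)^{-1}$ shows that $\|D\Theta-I\|_{C^{s-1}}\le C(s,K)\eta_0$.

Put $d'=d-n+1$. For a unit vector $u$ in the span of the last $d'$ coordinates, set
$$P_ux=(x_1,\dots,x_{n-1},u^\top x),\qquad r_u(x)=\Theta(2P_ux).$$
For small $\eta_0$, the Jacobian of $r_u$ is within $1$ of $2P_u$ in $C^{s-1}$. Hence $r_u\in\mathcal R_d$.

Since $n\ge2$, the last coordinate of $r_u(x)$ is $2u^\top x$. Whenever $u^\top x<5/16$, we therefore have $b(r_u(x))=0$ and
$$g(r_u(x))=f_0(x):=\frac{x_1}{10K}+\psi(0).$$

**Indistinguishability.** Draw $u$ uniformly, and run an algorithm with $T$ evaluations on $f_0$. Its queries and its output are independent of $u$. By the cap bound, all $T+1$ points satisfy $u^\top x<5/16$, except with probability
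$$(T+1)e^{-d'(5/64)^2/2}\le(T+1)e^{-d'/328}.$$
When they do, the run on $g\circ r_u$ is identical, and its output is more than $1/2$ above $g^\star$. Success with probability $2/3$ for every $u$ thus requires $T+1\ge\frac23e^{d'/328}$. ∎

**Smooth Matérn fields.** If $\nu>s$, the field is a tight Gaussian element of $C^s(\mathcal Z)$. Its Cameron–Martin space contains the restrictions of all smooth compactly supported functions, including the center of the ball of links above. That ball therefore has positive probability, as claimed in Section 3.3.

### A.6 Proof of Theorem 2

Increasing $\beta$ only strengthens the claim. We may therefore assume that
$$\gamma':=\beta+\gamma-\nu>0 .$$
By Lemma 4 and Markov's inequality, $\|\xi\|_{C^\beta}$ and $\|g\|_{C^\beta}$ are at most $\mathsf P$, except with probability $\delta/3$. The Gaussian variable $\partial_1g(0)$ has variance $\sigma^2\ell^{-2}/(2\nu-2)$. Hence $\|\nabla g(0)\|\ge1/\mathsf P$, except with probability $\delta/3$. We work on these events, so a first hint is available.

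#### A.6.1 Estimating the metric

**Lemma 5.** *Let $\zeta\in(0,1)$. Outside a further event of probability $\delta/3$ that depends only on $\xi$, the following holds. For every encoder, every $x$ with $\|x\|\le3$, and every hint $v$ at $x$, the matrix $G=J(x)^\top J(x)$ can be estimated within $\zeta$. This takes $\mathsf P\,\mathrm{poly}(1/\zeta)$ gradient estimates, each of accuracy $1/(\mathsf P\,\mathrm{poly}(1/\zeta))$.*

*Proof.* Form $\hat D$ as in Algorithm 2, with $M=\lceil h^{-\gamma'/(2s)}\rceil$ and gradient accuracy $h^s$. Put $t=h^{\gamma'/(8s)}$. The spacing $h$ is chosen last, and $\mathsf P$ does not depend on it.

**Uniform concentration.** Fix $(z,a,w)\in\Omega_h\times\mathbb S^{n-1}$. Lemma 3(1,2) and the Hanson–Wright inequality give
$$\Big|\tfrac1M\|A_\xi(z,a)^\top w\|^2-c_*w^\top\Gamma(a)w\Big|\le\mathsf P\,t\,h^{2\nu-2},\tag{2}$$
except with probability $2e^{-cMt^2}\le2\exp(-ch^{-\gamma'/(4s)})$.

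A net of mesh $h^{(s+2)/\gamma}$ has log-cardinality at most $\mathsf P\log(1/h)$. For $h\le1/\mathsf P$, inequality (2) therefore holds on the whole net, except with probability $\delta/3$.

Now pass from an arbitrary point to the nearest net point. Each sampling site moves by at most $Ch^{-1}$ times the mesh. Since $\nabla\xi$ is $\gamma$-Hölder, each entry of $A_\xi^\top w$ changes by at most $\mathsf Ph^{s+1}$. At net points, $M^{-1/2}\|A_\xi^\top w\|\le\mathsf Ph^{\nu-1}$. Both terms on the left of (2) thus change by at most $\mathsf Ph^{2\nu}$. So (2) holds on all of $\Omega_h\times\mathbb S^{n-1}$, with a larger $\mathsf P$.

**Removing the encoder and the mean.** Take $J=J(x)$, $z=r(x)$ and $a=hJv$. The columns of $A_{g_0}(z,a)$ have norm at most $\mathsf Ph^{s-1}$. Also $\beta-1+\gamma=\nu-1+\gamma'\le s-1$. By Lemma 1, each column of $\hat D-J^\top A_\xi(z,a)$ has norm at most
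$$\mathsf P\,(M+m)^s\,h^{\nu-1+\gamma'}\le\mathsf P\,h^{\nu-1+\gamma'/2}.$$
Together with (2), this shows that $\hat\Psi=\hat D\hat D^\top/(Mc_*h^{2\nu-2})$ is within $\mathsf Pt$ of
$$\Psi=J^\top\Gamma(Jv)J=q^{\nu-1}\Big(G+(2\nu-2)\frac{Gvv^\top G}q\Big),\qquad q=v^\top Gv\in[\tfrac14,K^2].$$

**Inversion.** We have $\Psi v=(2\nu-1)q^{\nu-1}Gv$ and $v^\top\Psi v=(2\nu-1)q^\nu$. Therefore
$$G=\Big(\frac{v^\top\Psi v}{2\nu-1}\Big)^{-\frac{\nu-1}\nu}\Big(\Psi-\frac{2\nu-2}{2\nu-1}\cdot\frac{\Psi vv^\top\Psi}{v^\top\Psi v}\Big).$$
Since $v^\top\Psi v\ge4^{-\nu}$, this expression is $\mathsf P$-Lipschitz within distance $4^{-\nu}/2$ of $\Psi$. Substituting $\hat\Psi$ gives a symmetric matrix $\hat G$ with error at most $\mathsf Pt$. A choice $h=(\zeta/\mathsf P)^{C}$, with $C=C(\beta,\nu,s)$, meets all requirements. ∎

#### A.6.2 From the metric to coordinates

Let $\lambda$ be the largest reciprocal of an integer with $\lambda\le c\eta/(nK^3)$, where $c$ is a small absolute constant. Apply Lemma 5 with $\zeta=\lambda^2$. In this subsection, $\mathcal O(\cdot)$ hides absolute constants only.

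**Local bases.** Let $\|x\|\le2$, and suppose a hint at $x$ is known. Let $(V,\Lambda)$ be the top $n$ eigenvectors and eigenvalues of $\hat G$, and put $U=V\Lambda^{-1/2}$. By Weyl's inequality, $\Lambda\succeq(1-\zeta)I$. Hence
$$\|U\|\le1.1,\qquad\|(JU)^\top JU-I\|\le2\zeta,\qquad V^\top GV\succeq(1-2\zeta)I .$$
In particular, $V$ is a frame. By Lemma 2, it provides a hint at all points within $4\lambda\le2\rho$ of $x$.

Define the unobserved matrix of latent chords
$$E=\lambda^{-1}\big[r(x+\lambda Ue_i)-r(x)\big]_{i=1}^n\in\mathbb R^{n\times n}.$$
Then $\|E-JU\|\le\sqrt nK\lambda$, so the singular values of $E$ lie in $[0.9,1.1]$.

The initialization computes $U_0$ at $x_0=0$ once. Let $Q$ be the orthogonal polar factor of $J(0)U_0$. Then $\|E_0-Q\|=\mathcal O(\sqrt nK\lambda)$.

**Distances.** Let $y$ and $y+b$ lie within $4\lambda$ of $x$. Put $\phi(t)=J(y+tb)b$ and $\bar\phi=\int_0^1\phi$. Then
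$$\|r(y+b)-r(y)\|^2=\int_0^1\|\phi(t)\|^2dt-\int_0^1\|\phi(t)-\bar\phi\|^2dt .$$
The last integral is at most $K^2\|b\|^4$. The first integrand equals $b^\top G(y+tb)b$ and is $2K^2\|b\|^3$-Lipschitz. A Riemann sum over $1/\lambda$ metric estimates therefore gives the squared latent distance within $\mathcal O(K^2\lambda^4)$.

**Changes of basis.** Inner products of chords are determined by squared distances:
$$2\langle a-a',b-b'\rangle=\|a-b'\|^2+\|a'-b\|^2-\|a-b\|^2-\|a'-b'\|^2 .$$
Let $x_k,x_{k+1}\in2\mathbb B^d$ be at distance at most $2\lambda$, with local matrices $U_k,E_k$ and $U_{k+1},E_{k+1}$. All chord endpoints are images of points within $4\lambda$ of $x_k$. We can thus estimate $E_k^\top E_k$, $E_{k+1}^\top E_{k+1}$ and $E_{k+1}^\top E_k$ within $\mathcal O(nK^2\lambda^2)$. The same accuracy follows for
$$T_k=E_{k+1}^{-1}E_k=(E_{k+1}^\top E_{k+1})^{-1}E_{k+1}^\top E_k$$
and for its inverse. Call the estimate $\hat T_k$.

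**Decoding.** Set $w_0=z$. For $0\le k<1/\lambda$, put
$$x_{k+1}=x_k+\lambda U_kw_k,\qquad w_{k+1}=\hat T_kw_k .$$
As long as $\|w_k\|\le3/2$, each step has length at most $2\lambda$, the iterates stay in $2\mathbb B^d$, and
$$\|E_{k+1}w_{k+1}-E_kw_k\|=\mathcal O(nK^2\lambda^2).$$
Summing gives $\|E_kw_k-E_0z\|=\mathcal O(nK^2\lambda)\le0.1$. This implies $\|w_k\|\le1.2/0.9<3/2$ and closes the induction.

Taylor's theorem now gives
$$r(x_{k+1})-r(x_k)=\lambda E_kw_k+\mathcal O(\sqrt nK\lambda^2)=\lambda Qz+\mathcal O(nK^2\lambda^2).$$
Summing once more yields $\|r(x_{1/\lambda})-Qz\|=\mathcal O(nK^2\lambda)\le\eta$. The last local basis supplies the frame.

**Encoding.** Set $x_k=k\lambda x$, and compute the local bases in this order. Let $b_k=r(x_{k+1})-r(x_k)$. The chord inner products give an estimate $\hat b_k$ of $E_k^{-1}b_k=(E_k^\top E_k)^{-1}E_k^\top b_k$ within $\mathcal O(nK^3\lambda^3)$. Run the backward recursion
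$$y_{1/\lambda}=0,\qquad y_k=\hat T_k^{-1}y_{k+1}+\hat b_k .$$
As long as $\|y_{k+1}\|\le3K$, we have $E_ky_k=E_{k+1}y_{k+1}+b_k+\mathcal O(nK^3\lambda^2)$. Hence
$$E_ky_k=r(x)-r(x_k)+\mathcal O(nK^3\lambda).$$
Since $\|r(x)-r(x_k)\|\le2K$, this keeps $\|y_k\|\le3K$. At $k=0$ we obtain $\|Qy_0-r(x)\|=\mathcal O(nK^3\lambda)\le\eta$.

Each routine uses $\mathcal O(n^2/\lambda^2)$ metric estimates. Lemma 5 and Proposition 1 give the costs in part (a).

#### A.6.3 Optimization

Take a $\rho/2$-net of $\mathbb B^n$ with at most $(33K)^n$ points. Its image under $Q$ is again such a net. Decode every net point with $\eta=\rho/2$. By Lemma 2, the resulting discs form an atlas.

Under noise, take $\delta'=(33K)^{-n}/12$. This costs a factor polynomial in $n$ and $K$, and the atlas is then correct with probability at least $5/6$. Step 4 of Algorithm 1 completes part (b). ∎

### A.7 Proof of Theorem 3

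Rotate the latent space so that $w=e_n$. Keep the notation $d'$ and $P_u$ from Appendix A.5.2.

**Part (a), exact values.** Take $r=P_u$ with $u$ uniform. Success requires $u^\top\hat x\ge a$. We may reveal $u^\top x$ at each query and count the output as query $T+1$. Assume $T<d'$.

Orthonormalize the last $d'$ coordinates of the queries as they arrive, and discard redundant ones. This gives directions $q_1,q_2,\dots$. Given the first $t$ coefficients of $u$, its remaining component is uniform on a sphere of radius at most $1$ in a space of dimension $d'-t$. Thus $\mathbb E(u^\top q_{t+1})^2\le1/(d'-t)$, and
$$\tfrac23a^2\le\mathbb E(u^\top\hat x)^2\le\frac{16(T+1)}{d'-T}.$$
Hence $T\ge cd$.

**Part (a), noisy values.** Use the same encoders, and condition on the algorithm's internal randomness. Let $\pi_u$ be the density of the vector $Y$ of answers.

The score $\nabla_u\log\pi_u(Y)$ is a sum of $T$ martingale differences. Each is a standard Gaussian times $\nabla_ug(P_ux_t)$, a vector of norm at most $4B$, where $B=\sup\|\nabla g\|$. Apply the logarithmic Sobolev inequality to $u\mapsto\pi_u(y)$ and integrate over $y$. This bounds the mutual information by
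$$I(u;Y)\le\frac{\mathbb E\|\nabla_u\log\pi_u(Y)\|^2}{2(d'-1)}\le\frac{8B^2T}{d'-1}.$$

The same bound holds for $I(u;\hat x)$. If $u$ and $\hat x$ were independent, the event $u^\top\hat x\ge a$ would have probability at most $e^{-d'a^2/32}$. Its actual probability is at least $2/3$. Data processing gives $I(u;\hat x)\ge d'a^2/48-\log2$. Hence $T\ge cd^2$.

**Part (b).** Put $b=a/10$. Let $\chi$ be smooth and convex, with $\chi(t)=|t|$ for $|t|\ge b$. Define
$$\mu(y,y')=\tfrac12\big(y+y'-\chi(y-y')\big).$$
Then $\mu\le\min\{y,y'\}$, with equality when $|y-y'|\ge b$. The gradient of $\mu$ is a probability vector.

Let $u_1,u_2$ be a uniformly random orthonormal pair in the last $d'$ coordinates, and set
$$r(x)=\big(x_1,\dots,x_{n-1},\;2\mu(u_1^\top x,\ u_2^\top x+3b)\big).$$
Then $r(0)=0$. The last row of the Jacobian is orthogonal to the others and has norm in $[\sqrt2,2]$. Higher derivatives are bounded in terms of $s$ and $a$. So $r\in\mathcal R_d$ when $K\ge K_0(s,a)$.

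Except with probability $4Te^{-d'b^2/32}$, all $T$ nonadaptive queries have $|u_1^\top x|\le b$ and $|u_2^\top x|\le b$. At such points the last latent coordinate is $2u_1^\top x$.

Let $S$ be the subspace that the method would select if this formula held everywhere, and let $\Pi_S$ project onto it. Given $u_1$, the subspace $S$ is independent of $u_2$. Hence $\mathbb E\|\Pi_Su_2\|^2\le cd/(d'-1)$.

For small $c$ and large $d$, with probability at least $0.9$, the method selects $S$ and $\|\Pi_Su_2\|\le b/4$. Every $x\in S\cap\mathcal X$ then has last latent coordinate at most $2(b+3b)<a$. Averaging over the pair yields one fixed encoder for which this holds with probability at least $0.9$. ∎

### A.8 Useful Elementary Results

We used the following standard facts. Nets, Gaussian concentration and Dudley's bound are treated in Vershynin (2018).

- **Nets.** A subset of $R\,\mathbb B^k$ has a $t$-net, contained in the subset, of size at most $(1+2R/t)^k$.
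- **Caps.** If $u$ is uniform on $\mathbb S^{k-1}$, $\|e\|\le1$ and $t>0$, then $\Pr(u^\top e\ge t)\le\exp(-kt^2/2)$.
- **Hanson–Wright.** If $Y\in\mathbb R^M$ is centered Gaussian with covariance at most $vI$, and $0<t\le1$, then $\Pr\big(\big|\|Y\|^2-\mathbb E\|Y\|^2\big|>tvM\big)\le2e^{-cMt^2}$ for an absolute constant $c>0$.
- **Logarithmic Sobolev inequality** (Mueller & Weissler, 1982). For positive $C^1$ functions $\phi$ and the uniform probability measure on $\mathbb S^{k-1}$, $k\ge2$,
$$\mathbb E\Big[\phi\log\frac\phi{\mathbb E\phi}\Big]\le\frac1{2(k-1)}\,\mathbb E\,\frac{\|\nabla\phi\|^2}\phi .$$
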